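# Coincidence Theorems for the Basu et al. and Jones et al. Estimating Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all smooth parametric families with a common support on which the Basu et al. and Jones et al. estimating equations of order $\alpha$ have the same roots for every sample. Either the Rényi entropy of order $\alpha$ is constant on the family, or the family is swept out by one-parameter power-law curves of a prescribed form. On any other analytic $k$-parameter family, the equations almost surely have no common root once the sample size exceeds $2k$. Step densities apart, a family of the second kind admits agreement at no order other than $\alpha$ and $2-\alpha$, and agreement at both amounts to a Möbius symmetry. As applications, we obtain an exact criterion for power-law families on a finite alphabet and a characterization of Student distributions.

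## I. Introduction

Two standard robust alternatives to maximum likelihood weight the score by a power of the model density. Let $\Pi=\{p_\theta:\theta\in\Theta\}$ be a family of densities with scores $s_\theta:=\nabla\ln p_\theta$, where $\nabla$ acts on $\theta$. For $\alpha>0$, $\alpha\ne1$, put
$$u_\theta:=p_\theta^{\alpha-1},\qquad N_\alpha(\theta):=\int p_\theta^\alpha,\qquad c(\theta):=\int p_\theta^\alpha s_\theta=\frac{\nabla N_\alpha(\theta)}{\alpha}.$$
The Rényi entropy of $p_\theta$ is $H_\alpha(\theta)=(1-\alpha)^{-1}\ln N_\alpha(\theta)$. A bar denotes the average over a sample $X_1,\dots,X_n$, and we omit subscripts that are clear from the context.

(a) The estimator of Basu et al. [2] maximizes $L_B:=(\alpha\bar u-1)/(\alpha-1)-N$. Its estimating equation is
$$\bar\psi_\theta=0,\qquad \psi_\theta:=u_\theta s_\theta-c(\theta).\tag{1}$$

(b) The estimator of Jones et al. [9] maximizes $L_J:=\frac{\alpha}{\alpha-1}\ln\bar u-\ln N$. Its estimating equation is
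$$\bar\varphi_\theta=0,\qquad \varphi_\theta:=u_\theta\Big(s_\theta-\frac{c(\theta)}{N(\theta)}\Big).\tag{2}$$

These are also known as the minimum density power divergence and minimum $\gamma$-divergence estimators. We say that the equations *agree* on $\Pi$ if they have the same roots for every sample of every size.

The two methods have been compared for efficiency and for bias under contamination [9], [6]. Kuchibhotla et al. [12] interpolate between them, and Kanamori and Fujisawa [11] relate them through unnormalized models, where the ratio $\bar u/N$ appears as a fitted total mass.

Two sufficient conditions for agreement are known. The first is immediate: if $N$ is constant, as it is in a location family, then $\psi=\varphi$. The second is due to Gayen and Kumar [7]. It concerns the power-law families
$$\mathbb B^{(\alpha)}:\ p_\theta=\big[h+F(\theta)+w(\theta)^\top f\big]^{\frac1{\alpha-1}},\qquad \mathbb M^{(\alpha)}:\ p_\theta=Z(\theta)\big[h+w(\theta)^\top f\big]^{\frac1{\alpha-1}},\tag{3}$$
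which arise from the projection theorems [13], [7] and the sufficiency theory [8] of the two methods. Gayen and Kumar prove agreement on regular $\mathbb B^{(\alpha)}$-families with $h$ a non-zero constant [7, Th. 12] and, under a further independence condition, on regular $\mathbb M^{(\alpha)}$-families with such an $h$ [7, Cor. 13]. Student distributions are the main example; their Jones et al. estimators were found by Eguchi et al. [5].

We ask the converse question: *on exactly which families, and at which orders, do the two equations agree?* To our knowledge no necessary condition has been given. Questions of a similar type are the equality problem for $\psi$-estimators of a scalar parameter [1] and the characterization of densities by their maximum likelihood estimators [4].

We prove the following.

1. The equations agree if and only if $H_\alpha$ is constant, or $p_\theta^{1-\alpha}$ is an affine function of the score for every $\theta$ (Theorem 4). The second class contains families that lie in no finite-dimensional power-law family of order $\alpha$.
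2. On every other analytic $k$-parameter family, almost no sample of size $n\ge2k+1$ gives a common root (Theorem 6). The bound is sharp for $k=1$.
3. If the equations agree at order $\alpha$ and $H_\alpha$ is not constant then, step densities apart, the only other possible order of agreement is $2-\alpha$. We characterize the families on which both orders occur (Theorem 7).
4. On a finite alphabet, the condition of [7], put in invariant form, is necessary as well as sufficient for both families in (3) (Theorem 8).
5. Among location-scale and elliptical families with full support and a non-degenerate mode, agreement characterizes the Student distributions (Theorem 9).

Section II introduces the two classes of families. Section III contains the general theorems, and Section IV their applications. Section V concludes. The Appendix proves the lemma needed for finite alphabets.

## II. Isentropic and conical families: definitions and examples

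Let $\mathbb S$ be a topological space with a $\sigma$-finite Borel measure $m$ that is positive on non-empty open sets. Densities and integrals refer to $m$. Let $\Theta\subseteq\mathbb R^k$, $k\ge1$, be open and connected. We assume the following throughout.

- **(A1)** For each $x\in\mathbb S$, $p_\theta(x)$ is positive and $C^2$ in $\theta$. For each $\theta$, the functions $p_\theta$ and $s_\theta$ are continuous on $\mathbb S$.
- **(A2)** The components $s_1,\dots,s_k$ of $s_\theta$ are linearly independent, and $\mathbb E_\theta[s_\theta]=0$.

An order $\alpha>0$, $\alpha\ne1$, is *admissible* if $p_\theta^\alpha(1+|s_\theta|^2+|\nabla s_\theta|)$ is integrable for every $\theta$, and $N_\alpha$ is $C^2$ with both derivatives given by differentiation under the integral. The equations are considered only at admissible orders.

By (A2), the space
$$V_\theta:=\operatorname{span}\{1,s_1,\dots,s_k\}$$
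has dimension $k+1$. The functions $1,\psi_1,\dots,\psi_k$ are also linearly independent. Indeed, if $u\,a^\top s$ equals a constant $b$, then $b/u$ has mean zero, so $b=0$ and $a=0$.

**Definition 1.** The family $\Pi$ is *$\alpha$-isentropic* if $H_\alpha$ is constant on $\Theta$. It is *$\alpha$-conical* if $p_\theta^{1-\alpha}\in V_\theta$ for every $\theta\in\Theta$.

From (1) and (2),
$$\varphi=\psi-(u-N)\,c/N.\tag{4}$$
Hence a root of (1) solves (2) exactly when $c=0$ or $\bar u=N$ at that root. The next lemma shows that the conical condition forces the second alternative.

**Lemma 2.** *Suppose that at some $\theta$*
$$p_\theta^{1-\alpha}=a_0+a^\top s_\theta,\qquad a_0\in\mathbb R,\ a\in\mathbb R^k.\tag{5}$$
*Then $a_0>0$ and*
$$a^\top\psi=-a_0(u-N),\qquad a^\top\varphi=-(u-N)/N.\tag{6}$$
*If $p_\theta$ is not constant, then $\nabla N_\beta(\theta)\ne0$ for every admissible $\beta$.*

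*Proof.* Taking expectations in (5) gives $a_0=\mathbb E_\theta[1/u]>0$. Multiplying (5) by $u$ gives $1=a_0u+a^\top us$, whose expectation is $1=a_0N+a^\top c$. The difference of these two identities is the first part of (6). The second part follows from (4), since $a_0+a^\top c/N=1/N$. Finally,
$$a^\top\nabla N_\beta=\beta\operatorname{Cov}_\theta\big(p_\theta(X)^{\beta-1},\,p_\theta(X)^{1-\alpha}\big).$$
Two strictly monotone functions of a non-degenerate random variable have non-zero covariance. ∎

On a conical family, the coefficients $a_0(\theta)$ and $a(\theta)$ in (5) are $C^1$. To see this, evaluate (5) at $k+1$ points at which the basis of $V_\theta$ gives an invertible matrix, and apply Cramer's rule. Thus $a$ is a $C^1$ vector field on $\Theta$. Its integral curves explain the name.

**Proposition 3.** *The family $\Pi$ is $\alpha$-conical if and only if, whenever $p_\theta$ is not constant, there is a $C^1$ curve $\theta(t)$ with $\theta(0)=\theta$ and $\dot\theta(0)\neq0$ along which*
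$$p_{\theta(t)}=\big[A(t)\,p_\theta^{\alpha-1}+B(t)\big]^{\frac1{\alpha-1}}\tag{7}$$
*for some scalars $A(t),B(t)$. If $\Pi$ is $\alpha$-conical and $\alpha>1$, then $m(\mathbb S)<\infty$.*

*Proof.* Let $\Pi$ be conical. Along an integral curve of $a$,
$$\dot u=(\alpha-1)\,u\,a^\top s=(\alpha-1)(1-a_0u).\tag{8}$$
The coefficients of this linear equation do not depend on $x$. Hence (7) holds with $A>0$, $B(0)=0$ and $\dot B(0)=\alpha-1$. Also $a(\theta)\ne0$ unless $p_\theta$ is constant.

Since $B(t)<0$ for some small $t$, positivity gives $u_\theta>-B(t)/A(t)>0$. For $\alpha>1$ this bounds $p_\theta$ away from zero, so $m(\mathbb S)<\infty$.

Conversely, suppose (7) holds. Evaluating at two points where $p_\theta$ differs shows that $A$ and $B$ are differentiable, with $A(0)=1$ and $B(0)=0$. Then $(\alpha-1)\dot\theta(0)^\top s_\theta=\dot A(0)+\dot B(0)/u_\theta$. The left side is not constant, so $\dot B(0)\ne0$ and $1/u_\theta\in V_\theta$. For a constant $p_\theta$ this membership is trivial. ∎

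Each curve (7) is a one-parameter $\mathbb B^{(\alpha)}$-family with constant $h$. The statistic may change freely from one curve to the next.

**Example 1.** Location families on $\mathbb R^d$ and rotation families on a sphere are isentropic at every admissible order.

**Example 2.** Let $\{g_\eta\}$ be any family of functions for which
$$p_{t,\eta}=Z(t,\eta)\,[1+t\,g_\eta]^{\frac1{\alpha-1}}$$
satisfies (A1) and (A2). The score for $t$ shows that $g_\eta/(1+tg_\eta)$, and hence $1/(1+tg_\eta)$, belongs to $V_{t,\eta}$. So the family is $\alpha$-conical.

For $\alpha=2$ this covers the mixtures $(1-\epsilon)q_\eta+\epsilon/m(\mathbb S)$ of a model $q_\eta$ with a uniform background of unknown weight $\epsilon$. If $q_\eta$ is a von Mises density with unknown mean direction, these mixtures span an infinite-dimensional space. They therefore lie in no $\mathbb B^{(2)}$- or $\mathbb M^{(2)}$-family.

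## III. Coincidence theorems for general families

For a fixed order $\alpha$, define
$$\mathcal C:=\{\theta:\ p_\theta^{1-\alpha}\in V_\theta\},\qquad \mathcal Z:=\{\theta:\ c(\theta)=0\}.$$
Multiplication by $u$ shows that
$$\theta\notin\mathcal C\iff 1,\psi_1,\dots,\psi_k,u\ \text{ are linearly independent}.\tag{9}$$
Independence is witnessed by a non-zero determinant formed at $k+2$ points of $\mathbb S$. Hence $\mathcal C$, like $\mathcal Z$, is closed in $\Theta$.

### A. Agreement on all samples

The influence functions of the two estimators at $p_\theta$ are $\mathbb E_\theta[\psi s^\top]^{-1}\psi$ and $\mathbb E_\theta[\varphi s^\top]^{-1}\varphi$. They are well defined, since
$$\mathbb E_\theta[\psi s^\top]=\int p^\alpha ss^\top,\qquad \mathbb E_\theta[\varphi s^\top]=\int p^\alpha\Big(s-\frac cN\Big)\Big(s-\frac cN\Big)^\top$$
are positive definite.

**Theorem 4.** *The following are equivalent.*

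(a) *For every sample, every root of (1) is a root of (2).*

(b) *The equations agree on $\Pi$.*

(c) *The two influence functions are equal at every member of $\Pi$.*

(d) *$\Pi$ is $\alpha$-isentropic or $\alpha$-conical.*

*The alternatives in (d) exclude each other. Under (d), $L_B$ and $L_J$ have the same maximizers whenever both attain their suprema on $\Theta$. In the conical case these maximizers are the roots of least Rényi entropy.*

*Proof.* (i) *(d) implies (a), (b) and (c).* In the isentropic case $\varphi=\psi$. In the conical case, (6) shows that each of (1) and (2) implies $\bar u=N$, so (4) gives (b), and hence (a). Moreover, (4) and (6) give $\varphi=M\psi$ with $M=I+ca^\top/(a_0N)$. Since $\mathbb E_\theta[\varphi s^\top]=M\,\mathbb E_\theta[\psi s^\top]$, the matrix $M$ is invertible and (c) follows.

(ii) *Each of (a) and (c) implies $\Theta=\mathcal C\cup\mathcal Z$.* Under (c), the components of $\varphi$ lie in the span of those of $\psi$. The claim then follows from (4) and (9).

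Now suppose $\theta_0\notin\mathcal C\cup\mathcal Z$. We construct a sample that violates (a). At $\theta_0$ the functions in (9) are continuous and linearly independent, hence independent in $L^1(p_{\theta_0})$. So there is a bounded function $b$ with
$$\mathbb E_{\theta_0}[b]=0,\qquad \mathbb E_{\theta_0}[b\psi]=0,\qquad \mathbb E_{\theta_0}[bu]=1.$$
Admissibility gives $\mathbb E_{\theta_0}[\nabla\psi]=-\int p^\alpha ss^\top$, which is invertible. For small $\epsilon>0$, therefore, $(1+\epsilon b)p_{\theta_0}$ is a density under which $\psi$ has mean zero, $u$ has mean $N+\epsilon$, and $\nabla\psi$ has invertible mean.

The mean of an integrable random vector lies in the convex hull of its range. Hence some finitely supported distribution $\sum_jq_j\delta_{x_j}$, with all $q_j>0$, gives the same three means. By the implicit function theorem, for $q'$ near $q$ the equation $\sum_jq_j'\psi_\theta(x_j)=0$ has a root $\theta(q')$ that tends to $\theta_0$ as $q'\to q$.

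Take for $q'$ a rational probability vector close to $q$. It is the empirical distribution of a sample, and at the root $\theta(q')$ we still have $c\ne0$ and $\bar u\ne N$. By (4), this root does not solve (2).

(iii) *$\Theta=\mathcal C\cup\mathcal Z$ implies (d).* We show that $\mathcal C$ is open. A point of $\mathcal C\setminus\mathcal Z$ has a neighbourhood that avoids $\mathcal Z$ and hence lies in $\mathcal C$.

Let $\theta_0\in\mathcal C\cap\mathcal Z$. By Lemma 2, $p_{\theta_0}$ is the uniform density. By (A2), the parametrization is injective on a ball $D$ around $\theta_0$. So $D\setminus\{\theta_0\}$ contains no point of $\mathcal C\cap\mathcal Z$, and each of its components lies in $\mathcal C$ or in $\mathcal Z$. On a component contained in $\mathcal Z$ we would have $N=N(\theta_0)=m(\mathbb S)^{1-\alpha}$. By the equality case of Jensen's inequality all densities there would be uniform, contradicting injectivity. Thus $D\subseteq\mathcal C$.

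As $\Theta$ is connected, either $\mathcal C=\Theta$, or $\mathcal C=\emptyset$ and $\mathcal Z=\Theta$. This is (d).

(iv) *The remaining assertions.* By (A2), $\Pi$ has a non-constant member, so Lemma 2 shows that the alternatives are exclusive. In the isentropic case, both likelihoods are strictly increasing functions of $\bar u/(\alpha-1)$. In the conical case, a maximizer of either likelihood is a common root. At every root $\bar u=N$, so
$$L_B=\frac{N-1}{\alpha-1},\qquad L_J=\frac{\ln N}{\alpha-1}.$$
Both are strictly decreasing functions of $H_\alpha$. ∎

**Remark 1.** The robust orders are $\alpha>1$. For these, Proposition 3 rules out conical families on any sample space of infinite measure, such as $\mathbb R^d$, $(0,\infty)$ or $\mathbb N$. On such spaces the equations agree if and only if $H_\alpha$ is constant.

### B. Agreement with positive probability

Theorem 4 leaves open whether the estimators might still coincide on a substantial set of samples. For analytic families they cannot. In this subsection $\mathbb S\subseteq\mathbb R^d$ is open and connected, and $m$ is Lebesgue measure.

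**Lemma 5.** *Let $g:\mathbb S\to\mathbb R^l$ be real-analytic, with $1,g_1,\dots,g_l$ linearly independent. If $G(x_1,\dots,x_n):=\sum_jg(x_j)$ is constant on a non-empty submanifold $Y\subseteq\mathbb S^n$ of codimension $q$, then $q\ge\min\{l,n-q\}$.*

*Proof.* We may assume that $t:=\min\{l,n-q\}$ is positive. Locally, $Y$ is a graph over $nd-q$ of the scalar coordinates. The other $q$ coordinates involve at most $q$ of the points $x_j$. So, after relabelling, $(x_1,\dots,x_t)$ takes on $Y$ every value in a product $U_1\times\dots\times U_t$ of non-empty open sets.

As $x$ ranges over $U_j$, the columns of the Jacobian $Dg(x)$ span $\mathbb R^l$. Otherwise a non-trivial combination of the $g_i$ would be constant on an open set, and hence on $\mathbb S$. We can therefore choose $x_j\in U_j$ successively so that $[Dg(x_1),\dots,Dg(x_t)]$ has rank at least $t$.

At a point of $Y$ with these coordinates, $DG$ has rank at least $t$. It also vanishes on the tangent space of $Y$, so its rank is at most $q$. ∎

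**Theorem 6.** *Let $p_\theta(x)$ be real-analytic in $(\theta,x)$, and let $N_\alpha$ be real-analytic. If $\Pi$ is neither $\alpha$-isentropic nor $\alpha$-conical and $n\ge2k+1$, then the samples for which (1) and (2) have a common root form a Lebesgue-null subset of $\mathbb S^n$.*

*Proof.* Each of $\mathcal C$ and $\mathcal Z$ lies in the zero set of an analytic function that does not vanish identically. Hence $\mathcal C\cup\mathcal Z$ is nowhere dense.

The set $\{(\theta,x_1,\dots,x_n):\bar\psi_\theta=\bar\varphi_\theta=0\}$ is real-analytic, and every real-analytic set is a countable union of analytic submanifolds [3]. Suppose its projection to $\mathbb S^n$ is not null. Then one of these submanifolds has dimension at least $nd$. Pass to an open part of it on which the projection to $\Theta$ has constant rank $\rho$. The non-empty fibres of this projection are submanifolds of $\mathbb S^n$ of codimension $q\le\rho\le k$. In particular, $n-q\ge k+1$.

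If $\rho<k$, apply Lemma 5 to any fibre with $g=\psi_\theta$. It gives $q\ge k$, a contradiction.

If $\rho=k$, the projection is open, so there is a fibre over some $\theta\notin\mathcal C\cup\mathcal Z$. On this fibre $\bar\psi_\theta=0$ and, by (4), $\bar u_\theta=N$. In view of (9), Lemma 5 applies with $g=(\psi_\theta,u_\theta)$. It gives $q\ge k+1$, again a contradiction. ∎

**Example 3 (two observations do not suffice for $k=1$).** Let $\alpha=2$ and $\mathbb S=(0,1)$. For a function $p$, put
$$v:=p-\int p^2,\qquad G:=v^5-\frac{\int pv^5}{\int pv^3}\,v^3.$$
Consider the differential equation
$$\partial_\theta p=G-\int G,\qquad p_0(x)=x+\tfrac12.$$
At $\theta=0$ we have $N=13/12$ and $v=x-7/12$. With $M_j:=\int v^j$, the numbers $12^{j+1}M_j$ for $j=3,4,5,6$ are $-444$, $19932/5$, $-17004$ and $901668/7$. Thus, at $\theta=0$,
$$\int pv^3=M_4+NM_3\ne0,\qquad \int G=\frac{M_4M_5-M_3M_6}{M_4+NM_3}\ne0.$$
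The right side of the differential equation is analytic near $p_0$ in the Banach space of bounded holomorphic functions on $|x-\frac12|<1$. So for small $|\theta|$ it has an analytic solution, which for real $\theta$ is a family of positive densities satisfying (A1) and (A2).

Since $\int pG=0$, we get $c=-\int G$ and $\psi=G$. At $\theta=0$ we have $c\neq0$, and $1,u,\psi$ are polynomials of distinct degrees. So the family is neither isentropic nor conical.

As $G$ is odd in $v$, any solution $\theta$ of $v_\theta(x_1)+v_\theta(x_2)=0$ has $\bar\psi=0$ and $\bar u=N$, and is therefore a common root. This equation holds at $\theta=0$, $x_1=x_2=7/12$, where its $\theta$-derivative is $2(c-2c)\ne0$. Hence an open set of samples of size two has a common root.

### C. Agreement at several orders

Let $\Lambda$ be the set of admissible orders at which the equations agree on $\Pi$. In Example 1, $\Lambda$ contains every admissible order. Conical families are far more rigid.

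Call $\Pi$ *locally Möbius invariant of order $\alpha$* if the following holds for each $\theta$. There is a $C^1$ map $T\mapsto\theta_T\in\Theta$, defined for real Möbius transformations $T$ near the identity, such that $\theta_{\rm id}=\theta$ and $p_{\theta_T}^{\alpha-1}$ is a constant multiple of $T\circ p_\theta^{\alpha-1}$.

**Theorem 7.** *Let $\alpha\in\Lambda$, and suppose $H_\alpha$ is not constant.*

(a) *Either $\Lambda\subseteq\{\alpha,2-\alpha\}$, or every $p_\theta$ takes at most $k+1$ values and $\Lambda$ contains all admissible orders.*

(b) *If $2-\alpha$ is admissible, then $2-\alpha\in\Lambda$ if and only if $\Pi$ is locally Möbius invariant of order $\alpha$.*

*Proof.* By Theorem 4, $\Pi$ is $\alpha$-conical. By Lemma 2, it is isentropic at no admissible order. So an admissible $\beta$ belongs to $\Lambda$ exactly when $1-\beta$ belongs to
$$\Gamma:=\{\gamma\in\mathbb R:\ p_\theta^\gamma\in V_\theta\text{ for all }\theta\}.$$
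For $\gamma\in\Gamma$ there are, as in Section II, a $C^1$ vector field $\xi_\gamma$ and a $C^1$ function $e_\gamma$ on $\Theta$ such that $\xi_\gamma\ln p=p^\gamma-e_\gamma$.

(a) For $\gamma,\delta\in\Gamma$ we have $\xi_\gamma p^\delta=\delta p^\delta(p^\gamma-e_\gamma)$. Therefore
$$[\xi_\gamma,\xi_\delta]\ln p=(\delta-\gamma)p^{\gamma+\delta}-\delta e_\gamma p^\delta+\gamma e_\delta p^\gamma-\xi_\gamma e_\delta+\xi_\delta e_\gamma.$$
The bracket is a vector field on $\Theta$, so the left side belongs to $V_\theta$. So do all terms on the right other than the first. Hence
$$\gamma,\delta\in\Gamma,\ \gamma\ne\delta\quad\Longrightarrow\quad\gamma+\delta\in\Gamma.\tag{10}$$

Suppose $\beta\in\Lambda\setminus\{\alpha,2-\alpha\}$. Label $1-\alpha$ and $1-\beta$ as $\gamma$ and $\delta$ so that $0<|\gamma|<|\delta|$. Then $\gamma+j\delta\ne\delta$ for every integer $j$, and (10) gives $\gamma+j\delta\in\Gamma$ for all $j\ge0$. Thus $V_\theta$ contains $p_\theta^\gamma P(p_\theta^\delta)$ for every polynomial $P$.

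If $p_\theta$ took $k+2$ distinct values, interpolation would give $\dim V_\theta\ge k+2$. So it takes at most $k+1$ values. By interpolation again, every function of $p_\theta$ belongs to $V_\theta$, and $\Gamma=\mathbb R$.

(b) Suppose $\alpha-1\in\Gamma$. Along $\xi_{1-\alpha}$, the function $u$ changes by affine maps, by (8). Along $\xi_{\alpha-1}$ we have $\dot u=(\alpha-1)(u^2-e_{\alpha-1}u)$, so $1/u$ changes by affine maps.

Follow the first field from $\theta$ for time $t_1$, and then the second for time $t_2$. This carries $u_\theta$ to $T_{t_1,t_2}\circ u_\theta$, where $T_{t_1,t_2}$ is a Möbius transformation depending in a $C^1$ manner on $(t_1,t_2)$. At the origin, the partial derivatives of $e^{t_0}T_{t_1,t_2}(z)$ are
$$z,\qquad(\alpha-1)(1-e_{1-\alpha}z),\qquad(\alpha-1)(z^2-e_{\alpha-1}z).$$
These polynomials are linearly independent. So $(t_0,t_1,t_2)$ are local coordinates on the three-dimensional Möbius group, which proves local invariance.

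Conversely, differentiate $\ln u_{\theta_T}$ at $t=0$ along $T(z)=z/(1-tz)$. This shows that $u_\theta\in V_\theta$, that is, $\alpha-1\in\Gamma$. ∎

The bracket calculation is the one behind Lie's theorem that a finite-dimensional Lie algebra of analytic vector fields on a line embeds in $\mathfrak{sl}_2$ (see [15]). The pairing $\alpha\leftrightarrow2-\alpha$ is familiar as a duality of deformed exponentials [16], [7]. Here it emerges as the only possible exception to uniqueness of the order, and the exception does occur.

**Example 4.** Let $\alpha\in(0,2)$, $\alpha\ne1$. On the circle, consider
$$p_\theta(x)=Z(\theta)\left[\frac{1+\rho_1\cos(x-\mu)}{1+\rho_2\cos(x-\mu)}\right]^{\frac1{\alpha-1}},\qquad\theta=(\mu,\rho_1,\rho_2),\quad-1<\rho_2<\rho_1<1.$$
For $\rho_2=0$ these are Jones–Pewsey densities [10]. Write $y=\cos(x-\mu)$. The functions $1$, $y/(1+\rho_1y)$ and $y/(1+\rho_2y)$ are independent and even in $x-\mu$, while the score for $\mu$ is odd and non-zero. So (A2) holds, and all orders are admissible by compactness.

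These three functions belong to $V_\theta$, and their span contains both $u$ and $1/u$. By Theorems 4 and 7, $\Lambda=\{\alpha,2-\alpha\}$ exactly. The second alternative of Theorem 7(a) is realized by the family of all positive distributions on $k+1$ letters.

## IV. Applications: power-law families and Student distributions

### A. The $\mathbb B^{(\alpha)}$- and $\mathbb M^{(\alpha)}$-families

Let $\Pi$ be one of the families in (3), with $F$, $Z$ and $w$ differentiable. As in the regular families of [7], let $f=[f_1,\dots,f_k]^\top$ have as many components as $\theta$. Put
$$W:=\operatorname{span}\{1,f_1,\dots,f_k\}\ \text{ for }\mathbb B^{(\alpha)},\qquad W:=\operatorname{span}\{h,f_1,\dots,f_k\}\ \text{ for }\mathbb M^{(\alpha)}.$$

**Theorem 8.** *The family $\Pi$ is $\alpha$-conical if and only if $W$ contains both $1$ and $h$. If $\mathbb S$ is finite, this condition is necessary and sufficient for the equations of order $\alpha$ to agree.*

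*Proof.* The family is conical exactly when $1\in u_\theta V_\theta$ for all $\theta$. The space $u_\theta V_\theta$ has the basis $u,\partial_1u,\dots,\partial_ku$.

For $\mathbb M^{(\alpha)}$ this basis lies in $W$. Comparing dimensions gives $u_\theta V_\theta=W$, so the family is conical exactly when $1\in W$.

For $\mathbb B^{(\alpha)}$, each $\partial_iu$ lies in $W$. If $h\in W$, then again $u_\theta V_\theta=W$, which contains $1$. Conversely, (5) gives $1=a_0u+a^\top\nabla u/(\alpha-1)$ with $a_0>0$. Hence $u\in W$, and so $h\in W$.

Now let $\mathbb S$ be finite. By Theorem 4, it remains to show that $\Pi$ is not isentropic. The functions $\partial_iu$ are independent modulo $1$, and also modulo $u$. In both cases it follows that the listed generators of $W$ are independent and that the Jacobian of $w$ is invertible. Reading off coefficients from $u_\theta$ shows that $w$ is $C^2$. Hence $w(\Theta)$ is open.

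Fix $\theta_0$ and vary $w_1$ alone. This produces members of $\Pi$ with
$$u=g+y(t)e+tf_1$$
for all $t$ near zero. Here $(g,e)=(u_{\theta_0},1)$ for $\mathbb B^{(\alpha)}$, and $(g,e)=(0,u_{\theta_0})$ for $\mathbb M^{(\alpha)}$. By Lemma 10 in the Appendix, $N$ is not constant on these members. ∎

**Remark 2.** The condition holds when $h$ is a non-zero constant. Thus Theorems 4 and 8 recover [7, Th. 12] under (A1) and (A2), and show that the extra independence hypothesis in [7, Cor. 13] is not needed. Finiteness of $\mathbb S$ cannot be dropped. The Student location family with known scale is an isentropic $\mathbb B^{(\alpha)}$-family, although its $f$ is linear and its $h$ is quadratic.

### B. A characterization of Student distributions

Let $g$ be a positive $C^2$ density on $\mathbb R^d$. Let $\Pi$ be the location-scale family $\sigma^{-d}g((x-\mu)/\sigma)$ or, when $g$ is radial, the elliptical family $|\Sigma|^{-1/2}g(\Sigma^{-1/2}(x-\mu))$. We write $\nabla_x$ for the gradient in $x$.

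**Theorem 9.** *The equations of order $\alpha$ agree on $\Pi$ if and only if $\alpha<1$ and*
$$g(x)=g(x_0)\,[1+G(x-x_0)]^{\frac1{\alpha-1}},\tag{11}$$
*where $x_0\in\mathbb R^d$ and $G\ge0$ is positively homogeneous of some degree $q>0$. If $g$ has a critical point with non-singular Hessian, they agree if and only if $g$ is a Student density with $\nu=\frac2{1-\alpha}-d$ degrees of freedom.*

*Proof.* The integral $N$ is proportional to $\sigma^{d(1-\alpha)}$, or to $|\Sigma|^{(1-\alpha)/2}$. So $\Pi$ is not isentropic, and agreement means that it is conical. With $v:=g^{\alpha-1}$, the conical condition at the member $g$ reads
$$1=\lambda v+(b+Kx)^\top\nabla_xv\tag{12}$$
for a scalar $\lambda$, a vector $b$ and a matrix $K$. In the location-scale case $K=\kappa I$. In the elliptical case, averaging (12) over the orthogonal group lets us take $K=\kappa I$ as well.

Suppose $\kappa=0$. The location scores have mean zero, so $\lambda=\int g/v>0$. The function $t\mapsto v(x+tb)$ solves $\dot v=1-\lambda v$. Hence $g(x+tb)\to\lambda^{1/(1-\alpha)}>0$ as $t\to\infty$, for every $x$. By Fatou's lemma, this contradicts $\int g=1$.

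Thus $\kappa\ne0$. Put $x_0:=-b/\kappa$ and $G(y):=\lambda v(x_0+y)-1$. Then (12) gives $\lambda v(x_0)=1$ and
$$y^\top\nabla_yG=qG,\qquad q:=-\lambda/\kappa.$$
So $G$ is homogeneous of degree $q$, and (11) holds. Since $G$ is continuous and non-constant with $G(0)=0$, we have $q>0$. Homogeneity and $G>-1$ give $G\ge0$, and integrability then forces $\alpha<1$.

Conversely, (11) implies (12) by Euler's identity. Every member of $\Pi$ has the form (11), and $\Pi$ contains its translates and dilations. So $\Pi$ is conical.

Finally, a critical point $y\ne0$ of $G$ lies on a ray of critical points, and its Hessian is therefore singular. A non-degenerate critical point of $g$ must thus be $x_0$. Then $t^{q-2}G(y)=G(ty)/t^2$ tends to a non-degenerate quadratic form as $t\downarrow0$. Hence $q=2$, and $G$ is a positive definite quadratic form. This is a Student density with $(\nu+d)/2=1/(1-\alpha)$. ∎

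For Student distributions with $\nu>2$, the order $1-2/(\nu+d)$ used in [7, Th. 14] is therefore the only order of agreement. Theorem 6 applies at every other admissible order, and to the normal family at every order. With unknown $\mu$ and $\Sigma$, it shows that there is almost surely no common root once $n>d(d+3)$.

**Remark 3.** The compactly supported Student distributions ($\alpha>1$) with unknown location and scale violate (A1). For them, (5) still holds inside the support, while $u$ and $us$ vanish outside it. The proof of Lemma 2 then gives
$$a^\top\psi+a_0(u-N)=-\mathbf 1(p_\theta=0).$$
Consider a root of (1) at which no observation lies on the boundary of the support. Since $c\ne0$, it solves (2) if and only if the fitted support contains every observation.

## V. Summary and concluding remarks

Exactly two mechanisms make the Basu et al. and Jones et al. equations agree on a smooth family with common support. One is constant Rényi entropy. The other is closure under the power-law curves (7), which accounts for the coincidence found in [7]. On analytic families, a common root with positive probability at a single sample size $n\ge2k+1$ already forces one of the two. For densities taking more than $k+1$ values, the second mechanism determines the order up to $\alpha\leftrightarrow2-\alpha$.

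Two questions remain open. We have shown that the bound $2k+1$ is optimal only for $k=1$. We have also not classified the isentropic power-law families on infinite sample spaces.

## Appendix: Power-law families on a finite alphabet are not isentropic

Let $\mathbb S$ be finite, so that integrals are finite sums with positive weights. Put $r:=1/(\alpha-1)$, so that $p=u^r$ and $p^\alpha=u^{r+1}$. We write $A\asymp B$ when $A/B$ stays between two positive constants.

**Lemma 10.** *Let $g,e,f$ be functions on $\mathbb S$, with $e>0$ and $e,f$ linearly independent. Assume that $e\equiv1$ or $g\equiv0$. Suppose that, for all $t$ in an open interval, $u_t:=g+y(t)e+tf$ is positive and $\int u_t^r=1$. Then $\int u_t^{r+1}$ is not constant.*

*Proof.* Put $\Phi_q(y,t):=\int(g+ye+tf)^q$ wherever the bracket is positive. For $q\in\{r,r+1\}$, the derivative $\partial_y\Phi_q$ has a fixed non-zero sign. So $y(t)$ is uniquely determined and analytic. Extend it, as a solution of $\Phi_r=1$, to a maximal open interval $I$. Suppose the conclusion is false. By analyticity there is a constant $N$ such that
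$$\Phi_r(y(t),t)=1,\qquad\Phi_{r+1}(y(t),t)=N\qquad(t\in I).\tag{13}$$

(a) *The case $\alpha<1$.* Here $r<-1$. For each $t$, $\Phi_r(\cdot,t)$ decreases from $\infty$ to $0$, so $I=\mathbb R$. After subtracting a multiple of $e$ from $f$, we may assume that $f\ge0$ and that $K:=\{f=0\}$ is a non-empty proper subset of $\mathbb S$.

Let $y_\infty$ solve $\int_K(g+y_\infty e)^r=1$, with the bracket positive on $K$. Then $y(t)>y_\infty$, so $u_t\to\infty$ off $K$ as $t\to\infty$. The first equation in (13) now gives $y(t)\to y_\infty$. It follows that $u_t\asymp t$ off $K$, and then that $y(t)-y_\infty=O(t^r)$. The second equation in (13) yields
$$N-\int_K(g+y_\infty e)^{r+1}=O(t^r)+\int_{\mathbb S\setminus K}u_t^{r+1}\asymp t^{r+1}.$$
The left side is constant and $r+1<0$, so this is impossible.

(b) *If $\alpha>1$, then $r$ is an integer.* Here $r>0$. Differentiating the second equation in (13) twice gives
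$$\int u_t^r(y'e+f)=0,\qquad y''\int u_t^re=-r\int u_t^{r-1}(y'e+f)^2<0.$$
Thus $y$ is Lipschitz and strictly concave. Since $u_t$ is bounded and $e,f$ are independent, $I$ is bounded.

Let $t_*$ be the right endpoint of $I$, and let $y_*$ and $u_*$ be the limits of $y$ and $u_t$ there. The set $K:=\{u_*>0\}$ is non-empty. It is not all of $\mathbb S$, since otherwise $y$ would extend beyond $t_*$. Off $K$, the function $t\mapsto u_t$ is positive, concave and Lipschitz, with limit zero. Hence $u_t\asymp t_*-t$ off $K$.

For $q\in\{r,r+1\}$, the implicit function theorem gives a function $y_q$, analytic in a full neighbourhood of $t_*$, with $y_q(t_*)=y_*$ and
$$\int_K\big(g+y_q(t)e+tf\big)^q=\int_Ku_*^q.$$
By (13), the right side exceeds $\int_Ku_t^q$ by $\int_{\mathbb S\setminus K}u_t^q$. The mean value theorem gives $y_q(t)-y(t)\asymp(t_*-t)^q$. Therefore
$$y_r(t)-y_{r+1}(t)\asymp(t_*-t)^r\qquad(t\uparrow t_*).$$
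The left side is analytic at $t_*$, so $r$ is a positive integer.

(c) *The case of a positive integer $r$.* Now $\Phi_r$ and $\Phi_{r+1}$ are polynomials. We show that infinitely many points of the graph of $y$ lie on one line, which contradicts strict concavity.

Suppose $g\equiv0$. Then $\Phi_{r+1}^r-N^r\Phi_r^{r+1}$ is a homogeneous polynomial vanishing on the graph. The graph meets infinitely many lines through the origin, so this polynomial is zero. The rational function $L:=\Phi_{r+1}/\Phi_r$ thus satisfies $L^r=N^r\Phi_r$, and by unique factorization it is a polynomial. It is homogeneous of degree one and equals $N$ on the graph, as required.

Suppose $e\equiv1$, and put $P:=\Phi_{r+1}-N$. Then $\partial_yP=(r+1)\Phi_r$. Write $P=QR$, where $Q$ is irreducible over $\mathbb C$ and vanishes at infinitely many points of the graph. By (13) and Bézout's theorem, $Q$ divides $\partial_yP-(r+1)$. Hence
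$$R\,\partial_yQ=r+1\quad\text{on the complex curve }\{Q=0\}.\tag{14}$$
The polynomial $P$ has total degree $r+1$, and its coefficient of $y^{r+1}$ is non-zero. So if $Q$ has total degree $l$, its coefficient of $y^l$ is non-zero. For every $t\in\mathbb C$, therefore, $Q(\cdot,t)$ has $l$ roots, all of size $O(1+|t|)$. They are simple by (14).

Since $\mathbb C$ is simply connected, these roots are entire functions of $t$. By Liouville's theorem they are affine. Thus $\{Q=0\}$ is a finite union of lines, which completes the proof. ∎
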